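# Cancelling Before Scoring: A Root-Exponential Lower Bound for Outcome Supervision under History-Dependent Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Markov logging, state–action coverage makes one score per trajectory polynomially as informative as one score per step. We show that this equivalence fails when the logger has memory, and determine the cost. With one state, two actions, two candidate rewards, and a known logger whose action probabilities are at least $p$, the minimax sample complexity is $\exp((2+o(1))\sqrt{\kappa_pH})$ for an explicit constant $\kappa_p$. For every MDP with all-policy coverage, least squares needs at most $\exp(2\sqrt{H\log 2\,\log(1/p)})$ trajectories, up to polynomial factors. The leading constants agree as $p\to0$. We then classify logs pooled from Markov policies. Under all-policy coverage, pooling two policies keeps the sample complexity polynomial, while pooling three can raise it to $\exp(\Theta(\sqrt H))$. If only an optimal policy is covered, two policies can already force $\exp(\Theta(H))$.

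## 1 Introduction

Outcome supervision attaches one noisy score to a whole trajectory, while process supervision scores each step (Uesato et al., 2022; Lightman et al., 2024). When the expected score is a sum of step rewards, regression can learn that sum on logged trajectories. A new policy recombines the logged steps, so it may produce trajectories that never appear in the data.

Jia, Rakhlin, and Xie (2025) prove that this recombination is harmless under state–action coverage: outcome supervision costs only a polynomial factor in the horizon $H$. Ren and Xie (2026) develop the theory for noisy scores, requiring coverage only of an optimal policy. Both analyses assume a Markov logger and leave history-dependent logging unresolved. That case includes pooled datasets, because the identity of the data-collecting policy acts as memory. Step-level regression is unaffected by such memory.

The obstruction appears even without state dynamics. Suppose two candidate rewards differ by a weighted sum of binary actions. The logger tracks the partial sum and favors the action that moves it toward zero. Each correction creates a new discrepancy, but the weights decrease, so the discrepancies shrink. Both actions remain likely after every history. Nevertheless, the candidates assign almost equal scores to almost every logged trajectory.

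**Table 1.** Worst-case dependence on $H$, with action probabilities at least $1/4$ and coverage coefficients polynomial in $H$.

| Logger | An optimal policy is covered | All policies are covered |
|---|---|---|
| Markov (Jia et al., 2025; Ren and Xie, 2026) | Polynomial | Polynomial |
| Mixture of two Markov policies | $e^{\Theta(H)}$ (Prop. 2) | Polynomial (Thm. 3) |
| Mixture of three or more | $e^{\Theta(H)}$ | $e^{\Theta(\sqrt H)}$ (Thms. 2, 4) |
| History-dependent | $e^{\Theta(H)}$ | $e^{\Theta(\sqrt H)}$, already with one state (Thms. 1, 2) |

Theorem 1 turns this cancellation into a lower bound for every learner, and Proposition 1 shows that its exponent is exact for one state. Theorem 2 limits cancellation in arbitrary MDPs. Section 6 shows that under all-policy coverage, pooled logs become hard at exactly three policies.

## 2 Setting and coverage assumptions

Consider an MDP with disjoint finite state layers $\mathcal X_1,\ldots,\mathcal X_H$ and a finite set of at least two actions. For a real function $f$ on state–action pairs, write

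$$
G_f=\sum_{h=1}^H f(x_h,a_h),\qquad J_f(\pi)=\mathbb E_\pi G_f .
$$

The true reward $r^\star$ belongs to a known finite class $\mathcal R$. Every $r\in\mathcal R$ is nonnegative and has $G_r\le1$ on every trajectory. The data are $n$ independent trajectories from a logger $\pi_b$. Each has a score $Y\in[0,1]$ whose conditional mean is $G_{r^\star}$.

We assume that the dynamics are known, which isolates the cost of the feedback. The goal is an $\varepsilon$-optimal policy. A learner *succeeds* if its output is $1/10$-optimal with probability at least $2/3$ for every $r^\star\in\mathcal R$.

The logger has *overlap* $p$ if every action has probability at least $p$ after every history. A *mixture* draws one Markov policy at the start of each trajectory. For mixtures, we require overlap $p$ of each component. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$, and define

$$
C(\pi)=\max_x\frac{d^\pi(x)}{d^{\pi_b}(x)},\qquad C=\sup_\pi C(\pi),
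$$

with $0/0=0$. The supremum includes history-dependent policies. The corresponding state–action coefficients are at most $C(\pi)/p$ and $C/p$.

Write $\mathbb E_b$ for expectation under the logger. The *transfer constant* $K$ is the smallest number such that

$$
J_f(\pi)^2\le K\,\mathbb E_bG_f^2\qquad\text{for all }f,\pi. \tag{1}
$$

Comparing trajectory probabilities gives $K\le p^{-H}$.

**Lemma 1 (Regression).** Let $\hat r$ minimize the empirical squared score error over $\mathcal R$. If $n\ge40K\varepsilon^{-2}\log(|\mathcal R|/\delta)$, then with probability at least $1-\delta$, every policy satisfies $|J_{\hat r}(\pi)-J_{r^\star}(\pi)|\le\varepsilon/2$. Any optimal policy for $\hat r$ is then $\varepsilon$-optimal.

Appendix D gives the standard proof. Computing $\hat r$ requires neither the dynamics nor the logging probabilities.

With step-level scores, regression controls each $\mathbb E_bf(x_h,a_h)^2$ separately. The inequality $|J_f(\pi)|\le\sum_h\sqrt{(C/p)\,\mathbb E_bf(x_h,a_h)^2}$ then gives polynomial sample complexity for every logger.

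For outcome scores, the Markov assumption supplies a substitute. Let $V^\pi,Q^\pi$ be the value functions of a Markov policy $\pi$ for reward $f$. Orthogonality of martingale increments gives

$$
\mathbb E_\pi G_f^2\ge \mathbb E\,V^\pi(x_1)^2+\sum_h\mathbb E_\pi\big(Q^\pi(x_h,a_h)-V^\pi(x_h)\big)^2. \tag{2}
$$

With memory, continuation values depend on the past, and later actions can offset earlier ones. Take $H=2$, actions $\pm1$, and $G_f=a_1+a_2$. Uniform logging gives $\mathbb EG_f^2=2$. Keeping $a_1$ uniform and choosing $a_2=-a_1$ with probability $3/4$ preserves both action marginals but gives $\mathbb EG_f^2=1$.

## 3 The cancellation construction

Fix $0<p<1/2$ and put $\theta=\frac12\log\frac{1-p}{p}$. Define

$$
\psi(y)=-\log\big(pe^y+(1-p)e^{-y}\big)=\log\cosh\theta-\log\cosh(y-\theta),
\qquad
\kappa_p=\int_0^{2\theta}\frac{\psi(y)}y\,dy .
$$

The function $\psi$ is strictly concave and vanishes at $0$ and $2\theta$. Its maximum is $\log\cosh\theta$, and $\psi'(0)=\tanh\theta$.

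There is one state per layer, and the actions are $\pm1$. For $L>0$, let

$$
v_L(t)=L\left(1-\sqrt{1-\frac{t-1}{H}}\right),\qquad 1\le t\le H+1. \tag{3}
$$

Set $L=\sqrt{\kappa_pH}$, $w_h=e^{-v_L(h)}$, and $W=\sum_hw_h\ge1$. At layer $h$, put $f(a)=w_ha/W$. The candidates are $r^\pm=\max(\pm f,0)$, and scores are Bernoulli. Thus $G_{r^\pm}=(1\pm G_f)/2$.

The logger maintains $S_h=\sum_{u\le h}w_ua_u$, with $S_0=0$, and plays

$$
a_h=\xi_h\operatorname{sgn}(S_{h-1}).
$$

The $\xi_h\in\{\pm1\}$ are independent, with $\mathbb P(\xi_h=1)=p$. Each occurrence of $\operatorname{sgn}(0)$ is a fresh fair sign. This is a weighted version of Efron's (1971) biased coin.

The logger is the same under both candidates. It has overlap $p$, and $C=1$. By symmetry, every action is marginally uniform.

## 4 Main lower bound

**Theorem 1 (One-state cancellation lower bound).** For every $H\ge1$ and $0<p<1/2$, the construction satisfies

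$$
\mathbb E_bG_f^2\le\frac{187H}{p^2\theta^2}\,e^{-2\sqrt{\kappa_pH}}. \tag{4}
$$

Every successful learner, even one that knows the logger, needs

$$
n\ge\frac{p^2\theta^2}{3400H}\,e^{2\sqrt{\kappa_pH}}.
$$

**Corollary 1 (The Markov assumption cannot be dropped).** Reward realizability, action overlap, and all-policy coverage do not imply an outcome-supervised sample bound polynomial in $H$, $C$, $1/p$, $1/\varepsilon$, and $\log|\mathcal R|$.

*Proof.* Take $p=1/4$ in Theorem 1. ∎

The uniform Markov logger has exactly the same state–action occupancies, and Cauchy–Schwarz gives it $K\le H+1$. The hardness therefore comes entirely from dependence between actions.

### 4.1 Reduction to independent sums

The logging rule gives

$$
|S_h|=\big|\,|S_{h-1}|+w_h\xi_h\big|\le\max\{|S_{h-1}|+w_h\xi_h,\ w_h\}.
$$

Unrolling this recursion as in Lindley (1952), starting from $|S_1|=w_1$, yields

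$$
|S_H|\le\max_{t\le H}Z_t,\qquad Z_t=w_t+\sum_{u>t}w_u\xi_u .
$$

Write $v=v_L$ and $g(z)=\psi(2\theta e^{-z})\ge0$ for $z\ge0$. Apply $z_+^2\le e^z$ to $z=2\theta Z_t/w_t$. Independence gives

$$
\mathbb E(Z_t)_+^2\le\frac{e^{2\theta}}{4\theta^2}\exp\Big(-2v(t)-\sum_{u>t}g\big(v(u)-v(t)\big)\Big). \tag{5}
$$

### 4.2 Balancing magnitude against probability

An early discrepancy is large but rarely survives. A late discrepancy survives more often but is small. The profile (3) makes their contributions comparable.

A change of variables gives $\int_0^\infty g=\kappa_p$. By concavity, $\psi(y)/y$ is nonincreasing, so

$$
\kappa_p\ge\psi(\theta)=\log\cosh\theta\ge\tfrac\theta2\tanh\theta .
$$

Consequently,

$$
\int_0^\infty zg(z)\,dz=\int_0^{2\theta}\frac{\psi(y)}y\log\frac{2\theta}y\,dy\le2\theta\tanh\theta\le4\kappa_p .
$$

The function $u\mapsto g(v(u)-v(t))$ vanishes at $u=t$ and is unimodal. Its total variation is at most $2\log\cosh\theta$. The sum in (5) therefore differs from the integral over $[t,H+1]$ by at most this amount.

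Equation (3) gives $du=2(L-v)\,dv/\kappa_p$. With $\lambda=L-v(t)$, the integral equals

$$
\frac2{\kappa_p}\int_0^\lambda g(z)(\lambda-z)\,dz
\ge\frac2{\kappa_p}\int_0^\infty g(z)(\lambda-z)\,dz\ge2\lambda-8 .
$$

Substituting into (5) and using $e^{2\theta}\cosh^2\theta=1/(4p^2)$, we obtain

$$
\mathbb E(Z_t)_+^2\le\frac{e^8}{16p^2\theta^2}\,e^{-2L}\qquad\text{for every }t.
$$

Since $G_f^2\le S_H^2\le\sum_t(Z_t)_+^2$, this proves (4).

### 4.3 Testing reduction

**Lemma 2.** Suppose $G_{|f|}\le1$ on every trajectory. Let $r^\pm=\max(\pm f,0)$, with Bernoulli scores, and suppose no policy is $1/10$-optimal for both rewards. Then every successful learner needs $n\ge1/(3\,\mathbb E_b|G_f|)$. If $G_{|f|}\equiv1$, it also needs $n\ge1/(18\,\mathbb E_bG_f^2)$.

*Proof.* The event that the output is $1/10$-optimal for $r^+$ has probability at least $2/3$ under $r^+$ and at most $1/3$ under $r^-$. The two data laws thus have total variation at least $1/3$. One scored trajectory has total variation $\mathbb E_b|G_f|$, which gives the first bound.

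If $G_{|f|}\equiv1$, the score means are $(1\pm G_f)/2$. One scored trajectory then has Hellinger affinity $A=\mathbb E_b\sqrt{1-G_f^2}\ge1-\mathbb E_bG_f^2$. Hence $1/9\le1-A^{2n}\le2n\,\mathbb E_bG_f^2$. ∎

In the construction, both optimal values are $1$, while every policy has $J_{r^+}+J_{r^-}=1$. Lemma 2 and (4) prove Theorem 1. ∎

**Sharpness.** No other weights or logging rule give a larger leading exponent.

**Proposition 1 (Exact one-state exponent).** Fix $0<p<1/2$. With one state per layer and two actions,

$$
K\le\exp\big((2+o(1))\sqrt{\kappa_pH}\big)\qquad(H\to\infty),
$$

uniformly over loggers with overlap $p$. Hence the minimax sample complexity for two candidate rewards is $\exp((2+o(1))\sqrt{\kappa_pH})$.

Appendix A proves the bound on $K$. The second statement follows from Lemma 1 and Theorem 1.

## 5 When outcomes determine valuesA general MDP allows state-dependent weights and random transitions. All-policy coverage still limits cancellation to the root-exponential scale.

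**Theorem 2 (Transfer under arbitrary logger memory).** For every MDP and every logger with overlap $p$,

$$
K\le\frac{9H^2C}{p}\exp\Big(2\sqrt{H\log2\,\log(1/p)}\Big).
$$

The bound is linear in $C$ and independent of the number of states.

*Proof.* Fix $f$ and put $\Delta^2=\mathbb E_bG_f^2$. Let $V^+(x)$ and $V^-(x)$ be the largest and smallest expected remaining sums from $x$. They are attained by deterministic Markov policies $\pi^+$ and $\pi^-$. Define

$$
\rho=V^+-V^-,\qquad R_t=\sup_\pi\mathbb E_\pi\rho(x_t),
$$

with all these quantities equal to zero at layer $H+1$.

Let $\mathcal F_t$ be the history through $x_t$, where $\mathcal F_{H+1}$ is the full trajectory. Put $P_t=\sum_{h<t}f(x_h,a_h)$ and $U_t=\mathbb E_b[G_f\mid\mathcal F_t]$. Then

$$
P_t+V^-(x_t)\le U_t\le P_t+V^+(x_t),\qquad \mathbb E_bU_t^2\le\Delta^2 .
$$

Follow $\pi^+$ or $\pi^-$ from a logged history at time $t$ until time $s=t+k\le H+1$. Bellman's equation and the preceding bounds at time $s$ give

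$$
\begin{aligned}
P_t+V^+(x_t)&\le\mathbb E_{\pi^+}[U_s+\rho(x_s)\mid\mathcal F_t],\\
P_t+V^-(x_t)&\ge\mathbb E_{\pi^-}[U_s-\rho(x_s)\mid\mathcal F_t].
\end{aligned}
$$

Both continuations have likelihood ratio at most $p^{-k}$ with respect to the logger. Therefore

$$
\mathbb E_{\pi^\pm}[\,|U_s|\mid\mathcal F_t]\le p^{-k/2}\,\mathbb E_b[U_s^2\mid\mathcal F_t]^{1/2}.
$$

Subtracting the two Bellman inequalities removes $P_t$. Averaging over logged histories that end at $x$ then gives

$$
\rho(x)\le\sum_{\sigma\in\{+,-\}}\mathbb E_{\pi^\sigma}[\rho(x_s)\mid x_t=x]
+2p^{-k/2}\,\mathbb E_b[U_s^2\mid x_t=x]^{1/2}.
$$

Integrate against any $d^\pi$. Each of the first two terms is an expectation under a concatenated policy, so it is at most $R_s$. Jensen's inequality and coverage bound the last term. Thus

$$
R_t\le2R_{t+k}+2\sqrt C\,p^{-k/2}\Delta. \tag{6}
$$

Put $\alpha=\log(1/p)$ and $\Lambda=2\sqrt{H\alpha\log2}$. Use successive block lengths

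$$
k_j=\left\lceil\frac{\Lambda-2j\log2}{\alpha}\right\rceil,\qquad 0\le j<\frac{\Lambda}{2\log2}.
$$

Comparison with an integral shows that their sum is at least $\Lambda^2/(4\alpha\log2)=H$. Truncate at the horizon, leaving at most $H$ blocks. Each satisfies $2^jp^{-k_j/2}\le p^{-1/2}e^{\Lambda/2}$.

Iterating (6) gives $R_1\le2H\sqrt{C/p}\,e^{\Lambda/2}\Delta$. Finally,

$$
|J_f(\pi)|\le|\mathbb E_bG_f|+R_1\le3H\sqrt{C/p}\,e^{\Lambda/2}\Delta .\qquad\blacksquare
$$

Appendix D shows that $\kappa_p\sim\log2\,\log(1/p)$ as $p\to0$. Theorems 1 and 2 therefore have the following consequence.

**Corollary 2 (Exact exponent for small overlap).** Let $H\to\infty$ and $p\to0$, with $\log(1/p)=o(H)$. Let $\bar C\ge1$ satisfy $\log\bar C=o(\sqrt{H\log(1/p)})$. Over all instances with overlap $p$, coverage $C\le\bar C$, and two candidate rewards, the minimax sample complexity $n^\star$ satisfies

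$$
\log n^\star=(2+o(1))\sqrt{H\log2\,\log(1/p)} .
$$

## 6 Pooling Markov logs

The logger in Section 3 updates its memory at every step. A pooled dataset has only a fixed policy label. The cost of this simpler memory depends on both the number of policies and the coverage assumption.

### 6.1 Two policies

**Theorem 3 (Two policies preserve polynomial transfer).** If the logger is a mixture of two Markov policies, each with overlap $p$, then

$$
K\le25H^3C^4p^{-5}.
$$

The mixture weights are arbitrary, and only the mixture needs to satisfy coverage.

By (2), each component's value function is accurate where that component dominates the data. We must compare the two functions where their regions meet. Following the locally *less* likely component keeps the resulting occupancy bounded by both components until termination, where their values agree. Appendix B gives the proof.

All-policy coverage is needed here.

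**Proposition 2 (Covering one optimal policy is insufficient).** For every $H\ge48$, there are two candidate rewards and a mixture of two Markov policies with overlap $1/4$ for which the following holds. Each candidate has an optimal policy with $C(\pi^\star)<3$, yet every successful learner needs $n\ge3^{\lfloor H/24\rfloor}/12$.

### 6.2 Three policies

**Theorem 4 (Three policies force root-exponential complexity).** For every $H\ge144$, there is a two-action instance with two candidate rewards whose logger is a uniform mixture of three Markov policies. It has overlap $1/4$ and $C\le2H$, yet every successful learner needs

$$
n\ge\tfrac1{18}\,2^{\lfloor\sqrt H/6\rfloor}.
$$

This remains true if each trajectory is labeled with the policy that generated it.

One component makes random choices and cancels each by stopping. The other two accumulate positive and negative sums. They cover the stopping decisions exactly where stopping and continuing give them almost the same total. Appendix C proves Proposition 2 and Theorem 4.

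## 7 Related work

The closest result is the change of trajectory measure lemma of Jia, Rakhlin, and Xie (2025). For Markov policies, it bounds $\mathbb E_\pi G_f^2$ by $O(H^3)$ times the state–action coverage coefficient times $\mathbb E_bG_f^2$. We follow their reduction from outcome regression to step rewards and use the noisy-score model of Ren and Xie (2026). Our results determine what replaces polynomial transfer outside the Markov class.

Efroni, Merlis, and Mannor (2021) and Chen et al. (2025) study online learning from trajectory feedback, where the learner chooses the data-collecting policies. Zhan et al. (2024) study offline preference learning and show the role of trajectory-level coverage for general trajectory rewards. Our hard rewards are additive.

Jia et al. (2024) prove that trajectory data do not make offline evaluation tractable under value realizability and concentrability. Their difficulty comes from unknown dynamics and state aggregation. Here the dynamics are known, and step-level feedback removes the difficulty.

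The binary loggers of Section 4 are the sources of Santha and Vazirani (1986). The balancing rule comes from Efron (1971), and the reflection argument from Lindley (1952). Our use of them depends on the weight profile (3), which also yields the matching converse.

## 8 Discussion and conclusion

State–action coverage suffices for step-level reward regression under any logger. For outcome regression, it does not control correlations that cancel reward errors before scoring. Under all-policy coverage and fixed overlap, the worst-case cost of these correlations is root-exponential. Three pooled Markov policies can incur it, while two cannot.

Two refinements remain open. We do not determine the leading constant for general MDPs at fixed $p$, and we do not claim that the polynomial in Theorem 3 is optimal.

### AI use statement

An AI system developed the results and wrote this paper. The proofs have not been formally verified.

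### Reproducibility statement

All constructions are explicit, and no conclusion relies on experiments.

## Appendix A. Exact one-state exponent

We prove the bound in Proposition 1. After relabeling actions in each layer, any function has the form $G_f=c+\sum_hw_ha_h$ with $w_h\ge0$. Put $W_t=\sum_{h\ge t}w_h$. Since

$$
|J_f(\pi)|\le|\mathbb E_bG_f|+2W_1,
$$

it suffices to bound $W_1$, which we may assume is positive.

Fix $\beta>2\theta$ and define

$$
\gamma=-\frac{\psi(\beta)}\beta>0,\qquad
D(y)=\psi(y)-y\psi'(y),\qquad
\tilde\kappa=\int_0^\beta\frac{D(y)}y\,dy .
$$

Concavity of $\psi$ makes $D$ nonnegative and increasing on $[0,\infty)$. Also, $\tilde\kappa=\int_0^\beta\psi(y)\,dy/y-\psi(\beta)$, which tends to $\kappa_p$ as $\beta\downarrow2\theta$. Implicit constants below depend only on $p$ and $\beta$.

**Choosing a suffix.** Put $L=\sqrt{\tilde\kappa H}$ and $z_h=\log(W_1/W_h)\in[0,\infty]$. Choose $t\in\{1,\ldots,H\}$ minimizing $z_t-v_L(t)$. The difference is zero at the first layer, so $z_t\le v_L(t)$. Convexity of $v_L$ gives, for $u\ge t$,

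$$
z_u-z_t\ge v_L(u)-v_L(t)\ge\frac{u-t}k,
\qquad
k:=\frac1{v_L'(t)}=\frac{2(L-v_L(t))}{\tilde\kappa}.
$$

In particular,

$$
2z_t+k\tilde\kappa\le2L,\qquad k=O(\sqrt H). \tag{7}
$$

**Tilting the suffix.** Under $\mathbb P$, let $\xi_t,\ldots,\xi_H$ be independent signs, each positive with probability $p$. Put

$$
Z=\sum_{u\ge t}w_u\xi_u,\qquad y_u=\beta W_u/W_t\le\beta e^{-(u-t)/k}.
$$

Define a product law $\mathbb Q$ by

$$
\log\frac{d\mathbb Q}{d\mathbb P}=\ell:=\sum_{u\ge t}\big(y_u\xi_u+\psi(y_u)\big).
$$

Then $\mathbb E_{\mathbb Q}\xi_u=-\psi'(y_u)$. Since $-\psi'$ is increasing and $w_u=W_u-W_{u+1}$,

$$
\mathbb E_{\mathbb Q}Z\ge\int_0^{W_t}-\psi'(\beta s/W_t)\,ds=\gamma W_t .
$$

Because $Z\le W_t$, the event $E=\{Z\ge\gamma W_t/2\}$ has $\mathbb Q(E)\ge\gamma/2$. Moreover,

$$
\mathbb E_{\mathbb Q}\ell=\sum_{u\ge t}D(y_u)\le D(\beta)+k\tilde\kappa,
\qquad
\operatorname{Var}_{\mathbb Q}\ell\le\sum_{u\ge t}y_u^2\le\beta^2(1+k/2).
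$$

Chebyshev's inequality gives $\ell\le k\tilde\kappa+O(H^{1/4})$ outside an event of $\mathbb Q$-probability at most $\gamma/4$. Therefore

$$
\mathbb P(E)\ge\tfrac\gamma4\exp\big(-k\tilde\kappa-O(H^{1/4})\big).
$$

**Returning to the logger.** Condition on the first $t-1$ actions. Let $\sigma$ be the sign of $c+\sum_{u<t}w_ua_u$, choosing either sign at zero. At each later step, $\sigma a_u=1$ has conditional probability at least $p$. A sequential coupling thus gives $\sigma a_u\ge\xi_u$ for all $u\ge t$, and hence $|G_f|\ge Z$. By (7),

$$
\mathbb E_bG_f^2\ge(\gamma W_t/2)^2\,\mathbb P(E)
\ge W_1^2\exp\big(-2\sqrt{\tilde\kappa H}-O(H^{1/4})\big).
$$

Letting $H\to\infty$ and then $\beta\downarrow2\theta$ proves the claim. ∎

## Appendix B. Transfer for two pooled policies

Let $\pi_1,\pi_2$ have mixture weights $\alpha_1,\alpha_2$. Put $d_i=\alpha_id^{\pi_i}$, so $d^{\pi_b}=d_1+d_2$. Fix $f$, put $\Delta^2=\mathbb E_bG_f^2$, and write $V^i,Q^i$ for the value functions of $\pi_i$. Define

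$$
e_i(x)=\max_a|Q^i(x,a)-V^i(x)| .
$$

Equation (2) and overlap give $p\sum_{i,x}d_i(x)e_i(x)^2\le\Delta^2$. The total occupancy over all layers is $H$, so

$$
\sum_{i,x}d_i(x)e_i(x)\le\zeta:=\sqrt{H/p}\,\Delta. \tag{8}
$$

Let $i(x)$ maximize $d_i(x)$, with ties resolved in favor of $1$. Put $\mu=\min(d_1,d_2)$, $D=V^1-V^2$, and $B=2C/p$. Every policy satisfies

$$
d^\pi(x)\le2C\,d_{i(x)}(x). \tag{9}
$$

**Agreement on the overlap.** Start from the measure $\mu$ on layer $t$. At each state $x$, follow the component other than $i(x)$. Let $\nu$ be the resulting occupancy on layers $t,\ldots,H$. Since $\mu\le d^{\pi_b}$, this measure is dominated by the occupancy of a concatenated policy and satisfies (9).

We claim that $\nu\le Bd_i$ for both $i$. This holds at layer $t$. Fix $i$ and suppose it holds at the current layer. If $i(x)\ne i$, the process follows $\pi_i$, so its mass at $(x,a)$ is at most $Bd_i(x)\pi_i(a\mid x)$. If $i(x)=i$, the same bound follows from (9) and $\pi_i(a\mid x)\ge p$. Applying the transition kernel proves the claim at the next layer.

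For every action, the definitions of $Q^1$ and $Q^2$ give

$$
\big|D(x)-\mathbb E[D(x')\mid x,a]\big|\le e_1(x)+e_2(x).
$$

Telescope along this process, using $D=0$ after the last layer. By (8),

$$
\sum_{x\in\mathcal X_t}\mu(x)|D(x)|\le\sum_x\nu(x)\big(e_1(x)+e_2(x)\big)\le B\zeta. \tag{10}
$$

**Combining the value functions.** Define $\bar V(x)=V^{i(x)}(x)$, and set $\bar V=0$ after the last layer. Then

$$
\big|f(x,a)+\mathbb E[\bar V(x')\mid x,a]-\bar V(x)\big|
\le e_{i(x)}(x)+\mathbb E\big[\,|D(x')|\,\mathbf 1\{i(x')\ne i(x)\}\mid x,a\big].
$$

Sum this inequality under any policy. By (8) and (9), the first terms contribute at most $2C\zeta$.

For the second terms, fix $x'$ and let $j\ne i(x')$. By (9) and overlap, the flow into $x'$ from states with $i(x)=j$ is at most $Bd_j(x')=B\mu(x')$. Equation (10) therefore bounds their total contribution by $HB^2\zeta$.

On the initial support, $i(x)$ is a fixed component of weight at least $1/2$. Equation (2) gives $\mathbb E|\bar V(x_1)|\le\sqrt2\Delta\le\zeta$. Telescoping $\bar V$ now yields

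$$
|J_f(\pi)|\le(1+2C+HB^2)\zeta\le5HC^2p^{-2}\zeta,
$$

where we used $C\ge1$ and $p\le1/2$. Squaring proves Theorem 3. ∎

## Appendix C. Lower bounds for pooled policies

Both constructions use actions $\pm1$ and rewards $r^\pm=\max(\pm f,0)$. A *payment* is a value of $f$. Unspecified payments are zero, and an absorbing sink fills unused layers.

### C.1 A gate that can be covered or steered

A *gate* has a counter in $\{1,\ldots,2\ell\}$, drawn uniformly on entry. For $12\ell$ steps, each action is added to the counter, with clipping at the endpoints. The outcome is $+1$ if the final counter exceeds $\ell$, and $-1$ otherwise. The last state–action pair determines the outcome, so a payment may depend on it.

Uniform actions keep the counter uniform and make the outcome fair. To *steer* toward an outcome, play the corresponding action with probability $3/4$ at every step.

**Lemma 3.** From every initial counter, steering fails with probability at most $2\cdot3^{-\ell}$.

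*Proof.* The distance to the desired endpoint satisfies $D_u\le\max(0,D_{u-1}+\xi_u)$, where the $\xi_u$ are independent signs with $\mathbb P(\xi_u=1)=1/4$. Failure means $D_{12\ell}\ge\ell$. Since $D_0\le2\ell$, this requires either $\sum_u\xi_u\ge-\ell$ or a suffix sum of at least $\ell$.

Because $\mathbb E3^{\xi_u/2}=\sqrt3/2$, the first event has probability at most $3^{\ell/2}(3/4)^{6\ell}\le3^{-\ell}$. Because $\mathbb E3^{\xi_u}=1$, the martingale maximal inequality, applied in reverse time, bounds the second by $3^{-\ell}$. ∎

### C.2 Proof of Proposition 2

Use two consecutive gates with $\ell=\lfloor H/24\rfloor\ge2$. Each pays half its outcome, and the second does not record the first outcome. Both optimal values are $1$, while $J_{r^+}+J_{r^-}=1$ for every policy.

The two equally likely components steer toward $(+1,-1)$ and $(-1,+1)$. Unless steering fails, $G_f=0$. Thus $\mathbb E_b|G_f|\le4\cdot3^{-\ell}$, and Lemma 2 gives the sample bound.

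For coverage under $r^+$, condition the law of steering toward $+1$ on success, separately for each initial counter. Counter dynamics are deterministic, so this conditioned law is generated by a Markov policy. Using it at both gates is optimal. At each gate, its likelihood ratio to one component is at most $(1-2\cdot3^{-\ell})^{-1}\le9/7$. Hence $C(\pi^\star)\le18/7$. The case $r^-$ is symmetric. ∎

### C.3 Proof of Theorem 4

**Construction.** Put $m=\ell=\lfloor\sqrt H/6\rfloor\ge2$. Use $2m+1$ time slots of length $12\ell$, whose total length is at most $36m^2\le H$. For $1\le j\le m$, define the following gates.

- The *sign gate* $\mathsf S_j$ occupies slot $2j-1$. Outcome $s$ pays $s2^{-j}$ and leads to $\mathsf E_j^s$.
- The *exit gates* $\mathsf E_j^s$, for $s=\pm1$, occupy slot $2j$. Their outcomes are called stop and continue. Stopping pays $-s2^{-j}$ and leads to the sink. Continuing leads to $\mathsf S_{j+1}$, or to the sink if $j=m$.

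The initial state includes a *ticket* naming one of these $3m$ gates. With probability $1/2$ it names $\mathsf S_1$; otherwise it is uniform.

Slot $0$ contains a separate *admission gate* for each ticket, with outcomes admit and quit. Quitting leads to the sink. Admission leads through ticket-specific waiting states to the named gate. It pays $s2^{-j}$ for ticket $\mathsf E_j^s$ and zero for a sign-gate ticket.

A trajectory passing through stages $j,\ldots,j'$ has

$$
G_{|f|}\le\sum_{i=j}^{j'}2^{-i}+2^{-j'}=2^{1-j}\le1 .
$$

Thus both rewards are valid.

**Logger.** The components are $\pi_0$ and $\pi_\sigma$ for $\sigma=\pm1$.

| Component | At $\mathsf S_j$ | At exit gates | Tickets owned |
|---|---|---|---|
| $\pi_0$ | Uniform | Steer to stop | All $\mathsf S_j$ |
| $\pi_\sigma$ | Steer to $\sigma$ | Steer to continue at $\mathsf E_j^\sigma$; uniform at $\mathsf E_j^{-\sigma}$ | All $\mathsf E_j^{-\sigma}$ |

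At admission, a component acts uniformly if it owns the ticket and otherwise steers to quit. All components act uniformly in waiting states and the sink. Each is Markov and has overlap $1/4$.

**Coverage.** Each ticket has probability at least $1/(6m)$. Its owner is selected with probability $1/3$ and is then admitted with probability $1/2$. The owner keeps the counter uniform at both the admission gate and the named gate. Every gate state and waiting state therefore has logged probability at least $1/(72m\ell)$. After slot $0$, the sink has probability at least $1/6$. Hence $C\le72m^2\le2H$.

**Cancellation.** Suppose every steering attempt succeeds. A component that quits has total zero. If $\pi_0$ is admitted, its stopping payment cancels its sign payment.

If $\pi_\sigma$ is admitted at $\mathsf E_j^{-\sigma}$, its admission payment is $-\sigma2^{-j}$. Stopping cancels this exactly. Continuing gives

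$$
G_f=-\sigma2^{-j}+\sigma\sum_{i=j+1}^m2^{-i}=-\sigma2^{-m}.
$$

A trajectory encounters at most $2m+1$ gates. Lemma 3 thus gives

$$
\mathbb E_b|G_f|\le2^{-m}+(4m+2)3^{-m}\le6\cdot2^{-m}.
$$

**Separation.** Given ticket $\mathsf S_1$, each reward has optimal value at least $1-2^{-m}\ge3/4$. For any fixed policy, the two conditional values sum to at most $1$. This ticket has probability at least $1/2$, so the two unconditional suboptimalities sum to at least $1/4$. No policy is $1/10$-optimal for both rewards.

Lemma 2 gives $n\ge2^m/18$. Appending the component label leaves the one-trajectory total variation equal to $\mathbb E_b|G_f|$, so the same bound holds with labels. ∎

## Appendix D. Regression and exponent calculations

**Proof of Lemma 1.** For $r\in\mathcal R$, put

$$
X=(G_r-Y)^2-(G_{r^\star}-Y)^2,\qquad q=\mathbb E_bG_{r-r^\star}^2 .
$$

Then $\mathbb EX=q$, $\mathbb EX^2\le4q$, and $|X|\le1$. By Bernstein's inequality, the empirical mean of $X$ is nonpositive with probability at most $e^{-nq/10}$. A union bound gives

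$$
\mathbb E_bG_{\hat r-r^\star}^2\le\frac{10\log(|\mathcal R|/\delta)}n
$$

with probability at least $1-\delta$. Apply (1) to $f=\hat r-r^\star$. ∎

**Small overlap.** Substituting $y=2\theta s$ gives

$$
\frac{\kappa_p}{2\theta}=\int_0^1\frac{\psi(2\theta s)}{2\theta s}\,ds .
$$

The integrand lies in $[0,1]$ and tends to $\min(s,1-s)/s$ as $\theta\to\infty$. Dominated convergence gives the limit $\log2$. Since $2\theta\sim\log(1/p)$, we obtain $\kappa_p\sim\log2\,\log(1/p)$.
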